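# Multi-Server Coded Caching with Disjoint Files: The Exact Limiting Rate When One Phase Is Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching uses memory at the users to relieve a network in its busiest hours. Many storage systems keep each file whole on one of $L$ data servers, possibly protected by $P$ parity servers, and the cost of delivery is the rate of the most loaded server. When each user caches a fixed fraction $\lambda$ of the library, the worst-case rates of Luo et al. and Cheng et al. are at least half the single-server rate, however large $L$ is. In this paper we study the optimal rate, in the limit of many users and files, over all schemes in which the placement or the delivery is linear. Without parity servers, we prove that for every $L$ and every $0<\lambda<1$ it is the positive root $R$ of
$$\sum_{j=1}^{L}(1+R)^{-j}=L\lambda .$$
The same root is optimal with MDS parity servers if delivery must survive any $P$ failures. It is optimal up to a factor $1+o(1)$ if no server fails and $P=o(L)$. For two data servers and one parity server, all working, we obtain a limiting rate below $4/9$ of the single-server rate, but do not determine the optimum.

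## I. Introduction

Video traffic arrives unevenly over the day, so a link that is overloaded in the evening may be almost idle at night. Memory close to the users allows part of the content to be sent while the link is idle.

Maddah-Ali and Niesen [1] showed that such memory also makes one transmission useful to many users. In their model a server with $N$ files is connected by a shared link to $K$ users, each able to store $M$ files. The caches are filled before the requests are known, and the server then broadcasts XORs of packets. We call their construction the MN scheme and write $R_{MN}$ for its rate. For fixed $\lambda=M/N$, this rate tends to $(1-\lambda)/\lambda$ as $K$ grows. When $N\ge K$ it is optimal under uncoded placement [2], [3], and within a factor of about two of optimal in general [4].

Several models with more than one server have been studied. In [5] every server can access the whole library. In [6], [7] each file is *striped*, that is, cut into pieces that are coded across the servers. Separate libraries appear in [10], where one server holds all of them, and in [11], which treats non-interacting servers with $M\le 1/K$. Our setting is that of Luo, Aggarwal and Peleato [8]. Each of $L$ data servers holds $N/L$ whole files, and $P$ parity servers hold combinations of files from different data servers. Every server has its own broadcast channel and can encode only what it stores. The rate is the largest amount sent by one server.

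Striping would give the rate $R_{MN}/(L+P)$, but whole files are often preferred in practice [8]. For $L=2$ and $P=1$, Luo et al. paired the messages of the MN scheme and obtained $(\frac12+\frac16\Delta)R_{MN}$, where $\Delta$ is the fraction left unpaired. Cheng, Zhang, Jiang and Wei [9] reduced $\Delta$ by a finer pairing. The extensions of these schemes to more data servers also stay at or above $\frac12R_{MN}$ in the worst case. This leaves a gap of order $L$ between whole-file storage and striping. Neither paper gives a lower bound that shows how much of the gap is necessary.

In this paper we answer that question for *half-linear* schemes, in which at least one of the two phases is linear and the other is arbitrary. This class contains all linear schemes and all schemes with uncoded placement. Let $R_L(\lambda)$ be the positive root of
$$\frac1L\sum_{j=1}^{L}\frac1{(1+R)^{j}}=\lambda. \tag{1}$$
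Fix $0<\lambda<1$ and let $K,N\to\infty$ at any relative speed. We prove the following for half-linear schemes.

- Without parity servers, the optimal rate tends to $R_L(\lambda)$ for every $L$ (Theorem 3).
- With $P=o(L)$ parity servers, as in RAID-4 or RAID-6 with many disks, the optimal rate is $(1+o(1))R_L(\lambda)$ (Theorem 3).
- If delivery must survive the failure of any $P$ servers, the optimal rate tends to $R_L(\lambda)$ for every $L$ and $P$ (Corollary 1).

In these cases, keeping files whole costs a factor strictly between $1$ and $2L/(L+1)$ relative to striping, for $L\ge2$. Table I gives some values. Its first column is also the value for striped files, for any $L$. Its last column is the root $c$ of $(1-e^{-c})/c=\lambda$.

**Table I.** The values of $L\,R_L(\lambda)$.

| $\lambda$ | $L=1$ | $L=2$ | $L=4$ | $L\to\infty$ |
|---|---|---|---|---|
| $1/3$ | 2 | 2.372 | 2.594 | 2.821 |
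| $1/2$ | 1 | 1.236 | 1.396 | 1.594 |
| $2/3$ | 0.5 | 0.637 | 0.738 | 0.874 |

When all servers work, our scheme approaches the rate $\frac{L}{L+P}R_L(\lambda)$ for all $K$ and $N$. For ten data servers, one parity server and $\lambda=1/2$, this is $0.137$, against the limiting value $0.9$ in [8], [9]. For the three-server system it is below $\frac49\cdot\frac{1-\lambda}{\lambda}$ for every $\lambda$.

The proofs draw on several earlier ideas. Caching combinations of different files is known to help when caches are small [12]. Our decoding identity is the anticommutation of exterior multiplication and contraction, and exterior algebra has been used for regenerating codes in [13], [14]. The lower bound reveals the servers one at a time, as the cut-set bound for regenerating codes does [15]. It splits each server into layers by the principal partition of a submodular function [16], an analogue of the Harder–Narasimhan filtration. Linearity enters either through common information [17], used for caching in [18], or through a discrete Brascamp–Lieb inequality [19]. We prove each of these tools in the form needed.

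Section II fixes the model and recalls the earlier schemes. Section III gives the new scheme and Section IV the lower bound. Section V treats failures and other variants, and Section VI lists what remains open.

## II. Preliminaries

### A. System model and MN scheme

Write $[m]=\{1,\dots,m\}$ and $N=Ln$. The files $W_{j,i}$, with $j\in[L]$ and $i\in[n]$, are independent and uniform on $\mathbb F^F$. Here $\mathbb F$ is a finite field of characteristic two. (The lower bounds hold in every characteristic.) Data server $j$ stores $W_j=(W_{j,1},\dots,W_{j,n})$, and $W=(W_1,\dots,W_L)$ is the library. For $L<j\le L+P$, parity server $j$ stores
$$W_{j,i}=\sum_{l=1}^{L}g_{j,l}W_{l,i},\qquad i\in[n],$$
where the coefficients define a systematic $[L+P,L]$ MDS code over $\mathbb F$. We allow $P=0$. RAID-4 is the case $P=1$ with all coefficients equal to one.

A scheme has two phases.

- **Placement.** User $k$ stores a function $Z_k$ of $W$ that takes at most $|\mathbb F|^{MF}$ values.
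- **Delivery.** User $k$ requests the file with index $d_k=(j_k,i_k)\in[L]\times[n]$, and everyone learns $\mathbf d=(d_1,\dots,d_K)$. Server $j$ broadcasts a function $X_j$ of $\mathbf d$ and its own content. User $k$ must recover its file without error from $Z_k$ and all the signals.

The scheme has *rate* $R$ if, for every $\mathbf d$, each $X_j$ takes at most $|\mathbb F|^{RF}$ values. Entropies are normalized so that one file has entropy one.

*Linear* means linear over the prime field, which includes $\mathbb F$-linear. A scheme is *half-linear* if all the $Z_k$ are linear, or if all the $X_j$ are linear for every $\mathbf d$. A linear cache may combine symbols of any files. Let $R^*$ be the infimum of the rates of half-linear schemes over all $F$, for given $K,N,L,P$ and $\lambda=M/N$.

For one server and an integer $t=K\lambda$, the MN scheme labels the packets of each file by the $t$-subsets of $[K]$. A user caches the packets whose label contains it, and one XOR is sent for each $(t+1)$-subset. Hence $R_{MN}=(K-t)/(t+1)$.

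### B. The schemes in [8] and [9]

These schemes keep the MN placement. With $P=0$ the worst-case rate in [8] is $R_{MN}$, since all requests may fall on one server.

For $L=2$ and $P=1$, certain pairs of MN messages can be replaced by one message from each of the three servers. For symmetric requests, where the data servers receive equally many requests, this gives $\frac12R_{MN}$ when $t$ is even and $(\frac12+\frac16\Delta)R_{MN}$ with $\Delta\le\frac13$ when $t$ is odd [8]. The matchings of [9] lower $\Delta$ in the odd case.

For general $L$, the rates stated in [8], [9] are $\frac{L-1}{L}R_{MN}$ with one parity server and at least $\frac12R_{MN}$ with two. A second scheme in [8], based on [12], is aimed at small caches and $N\le K$.

### C. Research motivation

A perfect pairing would still give $\frac12R_{MN}$, so a larger gain needs a different idea. We let the caches hold parities of files from different servers. A server can then help with a file that it does not store.

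The tradeoff that results is described by
$$\Lambda_L(R)=\frac1L\sum_{j=1}^L(1+R)^{-j}.$$
This function is convex and decreases from $1$ to $0$ on $[0,\infty)$. Its inverse is $R_L$.

**Lemma 1.** For $R>0$ we have $LR\,\Lambda_L(R)<1$ and
$$-R\,\Lambda_L'(R)\ge\Lambda_L(R)\bigl(1-\Lambda_L(R)\bigr). \tag{2}$$
For $L\ge2$, the ratio of $R_L(\lambda)$ to the striped rate $\frac{1-\lambda}{L\lambda}$ increases strictly from $1$ to $\frac{2L}{L+1}$ as $\lambda$ goes from $0$ to $1$.

*Proof.* Put $\theta=1/(1+R)$. Summing the geometric series gives $LR\Lambda_L=1-\theta^L<1$. Differentiating this identity gives $-R\Lambda_L'=\Lambda_L-\theta^{L+1}$. By the inequality of arithmetic and geometric means, $\Lambda_L^2\ge\theta^{L+1}$, strictly if $L\ge2$. This proves (2).

The ratio in the statement is $LR\Lambda_L/(1-\Lambda_L)$ at $R=R_L(\lambda)$. For $L\ge2$ its logarithmic derivative in $R$ is negative, by the strict form of (2). It tends to $1$ as $R\to\infty$. It tends to $2L/(L+1)$ as $R\to0$, because $\Lambda_L'(0)=-(L+1)/2$. ∎

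## III. Improved Scheme for $L$ Data Servers

We begin with a small case.

**Example 1.** Let $K=L=2$, and write $A_i$ and $B_i$ for the files of the two data servers. Split every file into four packets. For each $i$ the users cache the five packets in Table II, so $\lambda=5/8$.

**Table II.** The caches in Example 1.

| User | Uncoded packets | Coded packet |
|---|---|---|
| 1 | $A_{i,3},\ A_{i,4},\ B_{i,3},\ B_{i,4}$ | $A_{i,2}\oplus B_{i,1}$ |
| 2 | $A_{i,1},\ A_{i,2},\ B_{i,1},\ B_{i,2}$ | $A_{i,4}\oplus B_{i,3}$ |

Suppose that the users request $A_1$ and $A_2$. The servers send $A_{1,1}\oplus A_{2,3}$ and $B_{1,1}\oplus B_{2,3}$. User 1 obtains $A_{1,1}$ and $B_{1,1}$, and then $A_{1,2}$ from its coded packet. User 2 obtains $A_{2,3}$ and $B_{2,3}$, and then $A_{2,4}$. The second server carries half of the traffic, although none of its files is requested.

In general, let $\Omega=[K]\times[L]$ and $m=KL$, and fix an integer $1\le q\le m-1$. Split each stored file, including each parity file, into equal packets $W_{j,i,\mathcal T}$ labelled by the $q$-subsets $\mathcal T$ of $\Omega$.

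**Placement.** For each $i\in[n]$ and each $(q+1)$-subset $\mathcal S$ of $\Omega$, put
$$Z_{k,i,\mathcal S}=\bigoplus_{j\in[L]:\ (k,j)\in\mathcal S}W_{j,i,\mathcal S\setminus\{(k,j)\}}. \tag{3}$$
User $k$ stores this packet whenever the sum is not empty. An empty sum is zero.

**Delivery.** Let $v_k=(k,j_k)\in\Omega$. For each $(q-1)$-subset $\mathcal Q$ of $\Omega$, server $j$ sends
$$X_{j,\mathcal Q}=\bigoplus_{h\in[K]:\ v_h\notin\mathcal Q}W_{j,i_h,\mathcal Q\cup\{v_h\}}. \tag{4}$$

**Lemma 2.** For every user $k$ and every $q$-subset $\mathcal T$,
$$W_{j_k,i_k,\mathcal T}=\Bigl(\bigoplus_{j\in[L]:\ (k,j)\in\mathcal T}X_{j,\mathcal T\setminus\{(k,j)\}}\Bigr)\oplus\Bigl(\bigoplus_{h\in[K]:\ v_h\notin\mathcal T}Z_{k,i_h,\mathcal T\cup\{v_h\}}\Bigr).$$

*Proof.* Expand the two sums by (4) and (3). In each of them a pair $(j,h)\in[L]\times[K]$ contributes at most one packet. Put $u=(k,j)$.

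Suppose that $u\ne v_h$. In both sums the pair contributes exactly when $u\in\mathcal T$ and $v_h\notin\mathcal T$. The packet is $W_{j,i_h,(\mathcal T\setminus\{u\})\cup\{v_h\}}$ in both, so the contributions cancel.

The only pair with $u=v_h$ is $(j_k,k)$. It contributes $W_{j_k,i_k,\mathcal T}$ to the first sum if $u\in\mathcal T$, and to the second if $u\notin\mathcal T$. ∎

So every user decodes from the signals of the data servers. The rate is
$$r_q=\binom{m}{q-1}\Big/\binom mq=\frac{q}{m+1-q}.$$
To count the cache of user $k$, group the sets $\mathcal S$ by the least $j$ with $(k,j)\in\mathcal S$. The cached fraction of the library is
$$\frac1L\sum_{j=1}^L\frac{\binom{m-j}{q}}{\binom mq}\le\frac1L\sum_{j=1}^L\Bigl(1-\frac qm\Bigr)^j\le\Lambda_L(r_q). \tag{5}$$
The first inequality holds because each ratio is the probability that a random $q$-subset avoids $j$ given points. The second holds because $1/(1+r_q)=1-q/(m+1)$.

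**Theorem 1.** For all $K,N,L,P$, all $0<\lambda<1$ and all $\varepsilon>0$, there are schemes with cache fraction at most $\lambda$, linear in both phases, with the following properties.

(a) One has rate at most $R_L(\lambda)+\varepsilon$, and the signals of any $L$ servers suffice for decoding.

(b) Another uses all the servers and has rate at most $\frac{L}{L+P}R_L(\lambda)+\varepsilon$.

*Proof.* Put $R_0=R_L(\lambda)$. By adding dummy users with fixed requests, we may take $m$ as large as we wish. Let $q=\lceil (m+1)R_0/(1+R_0)\rceil$, which is at most $m-1$ for large $m$. Then $r_q\ge R_0$, and $r_q\to R_0$ as $m\to\infty$. By (5), the cached fraction is at most $\lambda$.

In (4) every server applies the same $\mathbb F$-linear map to its content. Therefore $(X_{1,\mathcal Q},\dots,X_{L+P,\mathcal Q})$ is, symbol by symbol, a codeword of the MDS code. Any $L$ of its entries determine the rest, which proves (a).

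For (b) we rotate the work among the servers, as in [8]. Cut each packet into $L+P$ equal parts. Part $r$ is sent only by servers $r,r+1,\dots,r+L-1$, counted modulo $L+P$. The users still recover every signal, and each server sends a fraction $L/(L+P)$ of its own. ∎

## IV. Lower Bound for Half-Linear Schemes

We first describe the idea informally. Reveal the contents of servers $j+1,\dots,L$ to a user, and let $nS_j$ be the entropy left in its cache. The user then lacks, on average, at least $1-S_j+S_{j-1}$ of a file of server $j$. If each signal behaved like a random sample of a fraction $R/n$ of its server's content, the cache would let the user extract only about $RS_j$ from the signals. This would give $(1+R)S_j\ge1+S_{j-1}$, and hence $S_L\ge L\Lambda_L(R)$.

A general scheme may sample some parts of the library much more heavily than others, and may adapt its signals to the user's request. We handle the first difficulty by splitting each server into layers that are sampled almost uniformly. We handle the second by finding a user whose request hardly changes these layers.

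Throughout this section the request vector is random and independent of $W$. **Every entropy or mutual information involving a signal is conditioned on the request vector.**

### A. The layers of one server

The first lemma is the entropy form of a discrete Brascamp–Lieb inequality [19]. We prove it by a doubling argument of the kind used in [20].

**Lemma 3.** Let $V$ be a finite vector space over a prime field, let $\phi_{\mathbf d}$ be finitely many linear maps on $V$, and let $\beta,p_{\mathbf d}\ge0$. Over all random variables $Y$ with values in $V$, the maximum of
$$f(Y)=\beta H(Y)-\sum_{\mathbf d}p_{\mathbf d}H(\phi_{\mathbf d}Y)$$
is attained by the uniform distribution on a subspace.

*Proof.* By compactness, choose a maximizer $Y$ whose entropy is largest among all maximizers. Let $Y'$ be an independent copy and $S=Y+Y'$. Then $2H(Y)=H(S)+H(Y|S)$. For any linear $\phi$,
$$2H(\phi Y)=H(\phi S)+H(\phi Y|\phi S)\ge H(\phi S)+H(\phi Y|S).$$
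So $2f(Y)$ is at most $f(S)$ plus the average of $f$ over the conditional laws of $Y$ given $S$. That average is at most $f(Y)$. Hence $S$ is also a maximizer, and $H(S)\le H(Y)=H(S|Y')$.

It follows that $S$ is independent of $Y'$. Thus $Y+y$ has the same law for every $y$ in the support of $Y$. The law of $Y$ is therefore invariant under the subspace spanned by the differences of points of its support. It is also supported on one coset of that subspace, so it is uniform on the coset. A translation does not change $f$. ∎

Fix a data server $l$, a distribution of the request vector, and $\rho\ge0$. For a linear function $U$ of $W_l$, define
$$\psi_{l,\rho}(U)=\frac\rho nH(W_l|U)-H(X_l|U).$$
This depends only on the kernel of $U$, so it has a maximum $\psi^*_{l,\rho}$. We call $\psi^*_{l,\rho}-\psi_{l,\rho}(U)$ the *defect* of $U$ at $\rho$. Since $H(W_l|U)\le n$, and since $U$ may be constant,
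$$\rho-R\le\psi^*_{l,\rho}\le\rho. \tag{6}$$

**Lemma 4.** Let $U$ have defect $\delta$ at $\rho$.

(a) If $U'$ is a linear function of $W_l$, then $I(X_l;U'|U)\le\frac\rho nH(U'|U)+\delta$.

(b) Let $Q$ be a function of the library $W$. If $Q$ is linear, or if $X_l$ is linear for every request vector, then $I(X_l;U|Q)\ge\frac\rho nH(U|Q)-\delta$.

*Proof.* Part (a) restates $\psi_{l,\rho}(U,U')-\psi_{l,\rho}(U)\le\delta$. In the same way, if $C$ is a linear function of $U$, then $\psi_{l,\rho}(C)-\psi_{l,\rho}(U)\le\delta$ reads
$$I(X_l;U|C)\ge\frac\rho nH(U|C)-\delta. \tag{7}$$

Suppose that $Q$ is linear. Regard $U$ and $Q$ as maps on the library space, and let $C$ be the class of $W$ modulo $\ker U+\ker Q$. Then $C$ is a linear function of $U$ and also of $Q$. The formula for the dimension of a sum of subspaces gives $H(U|C)=H(U|Q)$. Hence
$$I(X_l;U|Q)=H(U|Q)-H(U|X_l,Q)\ge H(U|C)-H(U|X_l,C)=I(X_l;U|C),$$
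and (7) gives (b).

Suppose instead that $X_l=\phi_{\mathbf d}(W_l)$ with every $\phi_{\mathbf d}$ linear. Identify $U$ with the class of $W_l$ modulo $\ker U$. Let $\bar X$ be the class of $X_l$ modulo $\phi_{\mathbf d}(\ker U)$. Then $\bar X=\bar\phi_{\mathbf d}(U)$ for a linear map $\bar\phi_{\mathbf d}$. Given $U$ and $\mathbf d$, the signal $X_l$ is uniform on the coset $\bar X$. Therefore $I(X_l;U|C)=H(\bar X|C)$ in (7).

Let $p_{\mathbf d}$ be the probability of $\mathbf d$. Letting $C$ range over all linear functions of $U$, (7) now says that
$$\frac\rho nH(Y)-\sum_{\mathbf d}p_{\mathbf d}H(\bar\phi_{\mathbf d}Y)\le\delta$$
whenever $Y$ is uniform on a subspace of the range of $U$. By Lemma 3 this holds for every $Y$. Applying it to the conditional laws of $U$ given $Q$ and averaging, we get $H(\bar X|Q)\ge\frac\rho nH(U|Q)-\delta$. Finally, $I(X_l;U|Q)\ge H(\bar X|Q)$, because $\bar X$ is a function of $X_l$ and also of $U$. ∎

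Lemma 4(b) is the only step that needs the scheme to be half-linear.

**Lemma 5.** Let $0=\rho_0<\rho_1<\dots<\rho_J$. There are linear functions $U_{l,0}=W_l,\ U_{l,1},\dots,U_{l,J}$ of $W_l$ such that each $U_{l,a}$ has defect zero at $\rho_a$, and $U_{l,a}$ is a function of $U_{l,a-1}$ for $a\ge1$.

*Proof.* Take any maximizer $U_{l,J}$ at $\rho_J$. Suppose that $U_{l,a}$ has been chosen, and let $U$ be a maximizer at $\rho_{a-1}$. By Lemma 4(b), applied to $U_{l,a}$ with the linear function $Q=U$,
$$\psi_{l,\rho_{a-1}}(U,U_{l,a})-\psi_{l,\rho_{a-1}}(U)=I(X_l;U_{l,a}|U)-\frac{\rho_{a-1}}nH(U_{l,a}|U)\ge0.$$
So $U_{l,a-1}=(U,U_{l,a})$ is a maximizer as well. At $\rho_0=0$ we may take $W_l$ itself. ∎

### B. Choosing a user

Fix an integer $s\ge1$, and put
$$J=s^2,\qquad \rho_a=\frac a{sL}\quad(0\le a\le J).$$
A *prefix* $\mathbf e$ is a list of requests for an initial segment of the users. It defines a distribution of the request vector, in which the remaining users make independent uniform requests.

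**Lemma 6.** There are a user $k$ and a prefix $\mathbf e$ of length $k-1$ with the following property. Choose the $U_{l,a}$ by Lemma 5 under the distribution of $\mathbf e$. For a request $d$, let $\delta_{l,a}(d)$ be the defect of $U_{l,a}$ at $\rho_a$ under the distribution of $(\mathbf e,d)$, and let $\delta(d)=\sum_{l=1}^L\sum_{a=0}^J\delta_{l,a}(d)$. Then
$$\frac1N\sum_d\delta(d)\le\frac{LJR}{K}. \tag{8}$$

*Proof.* Let $\Psi(\mathbf e)=\sum_{l=1}^L\sum_{a=1}^J\psi^*_{l,\rho_a}$, computed under the distribution of $\mathbf e$. By (6), all values of $\Psi$ lie in one interval of length $LJR$. Reveal $K$ independent uniform requests one at a time. The $K$ expected increments of $\Psi$ add up to at most $LJR$. Hence, for some $k$ and some $\mathbf e$ of length $k-1$,
$$\frac1N\sum_d\Psi(\mathbf e,d)-\Psi(\mathbf e)\le\frac{LJR}K. \tag{9}$$

For a fixed $U$, the value of $\psi_{l,\rho}(U)$ under $\mathbf e$ is the average over $d$ of its values under $(\mathbf e,d)$. The $U_{l,a}$ are maximizers under $\mathbf e$, and $\delta_{l,0}(d)=0$ always. So the left sides of (8) and (9) are equal. ∎

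From now on $k$, $\mathbf e$ and the $U_{l,a}$ are fixed as in Lemma 6, and $Z=Z_k$.

### C. The size of the cache

For $0\le j\le L$ and $0\le a\le J$, let
$$G_{j,a}=(U_{1,a},\dots,U_{j,a},W_{j+1},\dots,W_L).$$
Then $G_{j,0}=G_{0,a}=W$. Moreover $G_{j,a}$ is a function of $G_{j,a-1}$, and $G_{j-1,a}$ carries the same information as $(G_{j,a},W_j)$. For $1\le a\le J$, define
$$z_{j,a}=\frac1nI(Z;G_{j,a-1}|G_{j,a}),\qquad w_{j,a}=\frac1nH(U_{j,a-1}|U_{j,a}),$$
the latter for $j\ge1$. We have $z_{0,a}=0$, and for $1\le b\le J$,
$$\sum_{a=1}^bz_{j,a}=\frac1nH(Z|G_{j,b}),\qquad\sum_{a=1}^bw_{j,a}=\frac1nH(W_j|G_{j,b}).$$
The second identity uses the independence of the data servers. Since $I(W_j;Z|G_{j,b})=H(Z|G_{j,b})-H(Z|G_{j-1,b})$, it follows that
$$\frac1nH(W_j|Z,G_{j,b})=\sum_{a=1}^b\bigl(w_{j,a}-z_{j,a}+z_{j-1,a}\bigr). \tag{10}$$

**Lemma 7.** In a half-linear scheme of rate $R$, for all $j\in[L]$ and $b\in[J]$,
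$$\sum_{a=1}^b\Bigl[(1+\rho_{a-1})z_{j,a}-z_{j-1,a}-w_{j,a}\Bigr]\ge-\eta_j, \tag{11}$$
where
$$\eta_j=PR+\frac1s+\frac sN+\frac2n\sum_{i=1}^n\delta\bigl((j,i)\bigr).$$

*Proof.* Fix $i\in[n]$, let $d=(j,i)$, and work under the distribution of $(\mathbf e,d)$. Write
$$X=(X_1,\dots,X_L),\qquad Q=(Z,W_{j,i}),\qquad G_a=G_{j,a},\qquad \delta_a=\sum_{l=1}^L\delta_{l,a}(d).$$
User $k$ decodes $W_{j,i}$, and the parity signals have entropy at most $PR$. Hence $H(W_{j,i}|Z,X)\le PR$, and
$$H(W_{j,i}|Z,G_b)\le I(X;W_{j,i}|Z,G_b)+PR\le I(X;Q|G_b)+PR. \tag{12}$$

We bound $I(X;Q|G_b)$ one layer at a time. Expanding $I(X;Q,G_{a-1}|G_a)$ in two ways gives
$$I(X;Q|G_a)-I(X;Q|G_{a-1})=I(X;G_{a-1}|G_a)-I(X;G_{a-1}|G_a,Q). \tag{13}$$

Given the requests, $X_l$ depends only on $W_l$, and the $W_l$ are independent. So Lemma 4(a) gives
$$I(X;G_{a-1}|G_a)=\sum_{l=1}^jI(X_l;U_{l,a-1}|U_{l,a})\le\frac{\rho_a}nH(G_{a-1}|G_a)+\delta_a. \tag{14}$$

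For the other term of (13), put $Q_l=(G_a,Q,U_{1,a-1},\dots,U_{l-1,a-1})$. This is a fixed function of $W$, and it is linear if the placement is linear. So Lemma 4(b) applies whichever phase is linear. By the chain rule,
$$I(X;G_{a-1}|G_a,Q)\ge\sum_{l=1}^jI(X_l;U_{l,a-1}|Q_l)\ge\frac{\rho_{a-1}}nH(G_{a-1}|G_a,Q)-\delta_{a-1}. \tag{15}$$

Since $(\rho_a-\rho_{a-1})/n=1/(sN)$, (14) and (15) show that the difference in (13) is at most
$$\frac{\rho_{a-1}}nI(Q;G_{a-1}|G_a)+\frac1{sN}H(G_{a-1}|G_a)+\delta_a+\delta_{a-1}.$$
Here
$$I(Q;G_{a-1}|G_a)=nz_{j,a}+\bigl[H(W_{j,i}|Z,G_a)-H(W_{j,i}|Z,G_{a-1})\bigr].$$
The terms in brackets are nonnegative and add up to at most one, and $\rho_{a-1}/n\le s/N$. The terms $H(G_{a-1}|G_a)$ add up to at most $N$. Also $I(X;Q|G_0)=0$. Summing (13) over $a\le b$ therefore gives
$$I(X;Q|G_b)\le\sum_{a=1}^b\rho_{a-1}z_{j,a}+\frac sN+\frac1s+2\delta(d).$$

Substitute this into (12) and average over $i$. By subadditivity, the average of the left side of (12) is at least $\frac1nH(W_j|Z,G_b)$. Now (10) gives (11). ∎

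**Theorem 2.** Every half-linear scheme with cache fraction $\lambda$ and rate $R$ satisfies, for every integer $s\ge1$,
$$\lambda\ge\Lambda_L(R)-PR-\frac2s-\frac sN-\frac{2s^2LR}{K}. \tag{16}$$

*Proof.* Put $\theta_a=1/(1+\rho_{a-1})$ for $1\le a\le J+1$. For fixed $j$, the weights $\theta_a^{L-j+1}$ are positive and decreasing in $a$, and the first is one. By summation by parts, the sum over $a\le J$ of the terms of (11) with these weights is a convex combination of the partial sums in (11). Hence
$$\sum_{a=1}^J\Bigl[\theta_a^{L-j}z_{j,a}-\theta_a^{L-j+1}z_{j-1,a}-\theta_a^{L-j+1}w_{j,a}\Bigr]\ge-\eta_j.$$
Add these inequalities over $j\in[L]$. The terms in $z$ telescope to $\sum_az_{L,a}\le H(Z)/n\le L\lambda$. Thus
$$L\lambda\ge\sum_{j=1}^L\sum_{a=1}^J\theta_a^{L-j+1}w_{j,a}-\sum_{j=1}^L\eta_j. \tag{17}$$

It remains to relate the layers to the rate. Let $U_{j,J+1}$ be constant and put $w_{j,J+1}=H(U_{j,J})/n$, so that $\sum_{a=1}^{J+1}w_{j,a}=1$. Under the distribution of $\mathbf e$, each $U_{j,a-1}$ has defect zero at $\rho_{a-1}$. So Lemma 4(b) gives
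$$\sum_{a=1}^{J+1}\rho_{a-1}w_{j,a}\le\sum_{a=1}^{J+1}I(X_j;U_{j,a-1}|U_{j,a})=H(X_j)\le R. \tag{18}$$
For $r\ge1$ the function $(1+\rho)^{-r}$ is convex and decreasing in $\rho$. Apply Jensen's inequality and remove the term $a=J+1$. This gives
$$\sum_{a=1}^J\theta_a^{\,r}w_{j,a}\ge(1+R)^{-r}-(1+\rho_J)^{-r}.$$
Use this in (17) with $r=L-j+1$. Since $\sum_{r\ge1}(1+\rho_J)^{-r}=1/\rho_J=L/s$, we obtain
$$\lambda\ge\Lambda_L(R)-\frac1s-\frac1L\sum_{j=1}^L\eta_j.$$
By (8), the last average is at most $PR+1/s+s/N+2s^2LR/K$. ∎

We now combine the two bounds.

**Theorem 3.** Let $0<\lambda<1$ and $\kappa=\min\{K,N\}$. The optimal rate of half-linear schemes satisfies
$$\Bigl(1-\frac{P/L+7\kappa^{-1/3}}{\lambda^2(1-\lambda)}\Bigr)R_L(\lambda)\le R^*\le\frac L{L+P}R_L(\lambda).$$
In particular, let $\lambda$ be fixed and $K,N\to\infty$. If $P=0$, then $R^*/R_L(\lambda)\to1$ uniformly in $L$. The ratio also tends to $1$ whenever $P/L\to0$.

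*Proof.* The upper bound is Theorem 1(b). Put $R_0=R_L(\lambda)$. By Lemma 1, $LR^*\le LR_0<1/\lambda$. By continuity, (16) holds at $R=R^*$. Take $s=\lfloor\kappa^{1/3}\rfloor\ge\kappa^{1/3}/2$. Then
$$\Lambda_L(R^*)-\lambda\le\frac{P}{L\lambda}+4\kappa^{-1/3}+\kappa^{-2/3}+\frac{2\kappa^{-1/3}}\lambda\le\frac{P/L+7\kappa^{-1/3}}\lambda.$$
On the other hand, convexity and (2) give
$$\Lambda_L(R^*)-\lambda\ge-\Lambda_L'(R_0)(R_0-R^*)\ge\lambda(1-\lambda)\Bigl(1-\frac{R^*}{R_0}\Bigr).$$
Together these give the lower bound. ∎

## V. General Cases

### A. Failed servers

Call a scheme *robust* if, whichever $P$ servers fail after the placement, the other $L$ can complete the delivery. Their signals may depend on which servers failed. The rate is the maximum over all failure patterns and requests.

**Corollary 1.** Fix $L$, $P$ and $0<\lambda<1$. As $K,N\to\infty$, the optimal rate of robust half-linear schemes tends to $R_L(\lambda)$.

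*Proof.* The scheme of Theorem 1(a) is robust. Conversely, the failure of all parity servers leaves a half-linear scheme with $P=0$, to which Theorem 3 applies. ∎

In our scheme the surviving servers do not need to know which others have failed.

### B. Three servers

For $L=2$, equation (1) reads $\theta+\theta^2=2\lambda$ with $\theta=1/(1+R)$. Solving it gives
$$R_2(\lambda)=\frac{\sqrt{1+8\lambda}+1}{\sqrt{1+8\lambda}+3}\cdot\frac{1-\lambda}\lambda. \tag{19}$$
By Corollary 1, this is the limiting half-linear optimum for the three-server system of [8], [9] when any one server may fail. When all three work, we have the following bounds.

**Corollary 2.** Let $L=2$ and $P=1$, and fix $0<\lambda<1$. As $K,N\to\infty$, the optimal half-linear rate satisfies
$$\frac13-o(1)\le\frac{R^*}{R_{MN}}\le\frac23\cdot\frac{\sqrt{1+8\lambda}+1}{\sqrt{1+8\lambda}+3}+o(1).$$

*Proof.* The upper bound follows from Theorem 1(b) and (19). For the lower bound, merge the three servers into one. A half-linear scheme of rate $R$ becomes a half-linear single-server scheme of rate $3R$. Apply Theorem 3 with $L=1$ and $P=0$, where $R_1(\lambda)=(1-\lambda)/\lambda$. ∎

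The upper constant increases from $1/3$ to $4/9$ as $\lambda$ goes from $0$ to $1$. At $\lambda=1/3$, $1/2$ and $2/3$ it is $0.395$, $0.412$ and $0.425$. The pairing schemes of [8], [9] give at least $1/2$.

### C. Symmetric requests and total traffic

Suppose that a scheme must serve only symmetric requests, in which each data server receives $K/L$ requests. Any requests of the first $K/L$ users can be completed to a symmetric vector. So the scheme serves these users for all of their requests, and Theorem 3 holds with $\kappa=\min\{K/L,N\}$. For fixed $L$, restricting to symmetric requests therefore changes none of the limits above.

Now let $P=0$, and suppose only that the $L$ signals have total length at most $LR$ for every request vector. Inequality (16) still holds for half-linear schemes. In Lemma 6 we use the bound $L\rho-LR\le\sum_l\psi^*_{l,\rho}\le L\rho$ in place of (6). After (18) we keep $H(X_j)$ in place of $R$. The choices in Lemma 6 do not depend on the order of the servers, so we may average the resulting inequality over the $L$ cyclic orders. Each server then receives each exponent once, and the main term becomes $\frac1L\sum_j\Lambda_L(H(X_j))$, which is at least $\Lambda_L(R)$ by convexity. Hence, for fixed $L$ and $\lambda$, the least total traffic of half-linear schemes tends to $LR_L(\lambda)$.

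### D. Arbitrary schemes

For large caches, the loss relative to striping does not depend on linearity. Consider any scheme of rate $R$. Given $W_{j+1},\dots,W_L$, only $j+P$ signals are unknown. Letting user 1 request the $n$ files of server $j$ in turn, we get
$$H(W_j|Z_1,W_{j+1},\dots,W_L)\le n(j+P)R.$$
Summing over $j$ and using $H(W|Z_1)\ge N-M$ gives
$$\lambda\ge1-\Bigl(\frac{L+1}2+P\Bigr)R.$$
For $P=0$ the right side is the tangent to $\Lambda_L$ at $R=0$. So for fixed $L$ and $P=0$, the optimal rate over all schemes is $(1-o(1))R_L(\lambda)$ as $\lambda\to1$.

## VI. Conclusion

We determined the limiting optimal rate of coded caching from $L$ servers with disjoint files, for every $L$ and every cache fraction, when the placement or the delivery is linear. The same formula holds with MDS parity servers if they are few compared with $L$, or if delivery must survive as many failures as there are parity servers. For the three-server system with all servers working, our scheme lowers the limiting rate from one half of the MN rate to less than $4/9$ of it.

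Three questions remain. We have not shown that (1) is optimal at every $\lambda$ when both phases are nonlinear. When $P/L$ does not vanish and no server fails, our two bounds differ, by a factor below $4/3$ for three servers. Finally, the number of packets in our scheme is exponential in $KL$ for fixed $L$ and $\lambda$, and we do not know how much of the gain survives with short files.
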